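# Scheduling a Human Channel with Two Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a human operator who repeats a schedule of $N$ identical tasks with a concave utility, subject to a time budget and to lower and upper limits on a utilization ratio. When this ratio is a single exponential average of past work, Bastopcu and Ulukus showed that, after an initial phase, all tasks should receive the same time. We ask whether this rule survives when the ratio mixes a slow and a fast average. We prove that it survives for all weights, limits and utilities if and only if the two time constants differ by a factor of at most $3+2\sqrt2$. When there is no lower limit, we solve the problem for any two time constants, up to an additive error that stays bounded as $N$ and the budget grow in proportion: two processing times suffice. In that setting, equal times earn at least half of the optimal reward, and one half is best possible. With three or more time scales, the rule can still fail above the threshold. Without a lower limit, it still earns half, and it is locally optimal up to the threshold. We leave its global optimality open for three or more time scales.

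## I. Introduction

We consider scheduling a human operator whose fatigue has more than one time scale. Bastopcu and Ulukus [1] model the operator as a use-dependent channel. Its state, the *utilization ratio*, is an exponential average of past work. The state is confined to an interval, because performance suffers at both low and high workloads [2]. They show that an optimal schedule for identical tasks first runs without rest, and then settles into a rhythm in which every task gets the same time. However, experiments on effort-based choice point to two fatigue states that evolve on different time scales [3]. We therefore ask whether identical tasks should still get identical times when the utilization ratio mixes a slow and a fast average.

The same question arises for devices that heat up. The temperature model of [4], which [1] parallels, has one time constant, whereas thermal models of chips have several [5]. One might expect the number of time constants to be irrelevant. Indeed, Giuliani, Lebowitz and Lieb [6] show that, for a given duty cycle, an evenly periodic two-valued profile minimizes a quadratic interaction energy for every mixture of exponential kernels. Their energy is linear in the kernel, so each exponential can be treated separately. A limit on the peak couples the exponentials, and we will see that the answer changes.

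The closest earlier results are those of [1] and of Savla and Frazzoli [7]. For a single time scale, [7, Lemma 3.6] shows that $n$ tasks which return the operator to the initial state take at least $n$ times as long as the fastest one-task cycle. Our Lemma 3 is a task-by-task bound of this kind for a two-dimensional state. It is proved with a storage function in the sense of Willems [8]. Both [1] and [7] rely on a scalar state, and we know of no earlier result that decides the optimality of equal times for a mixture under a peak limit.

In this paper, we study repeated schedules, which have no initial phase. With two time scales, we show that a task never costs less time than it would if it were repeated forever. This cost is convex in the processing time whenever the ratio of the time constants is at most $3+2\sqrt2$, and for no larger ratio is this guaranteed. This gives the threshold (Theorem 1). Without a lower utilization limit, we also find the optimal reward for every ratio up to a bounded error (Theorem 2), and the exact worst-case loss from equal times (Theorem 3). Theorem 4 is a local version of the positive result for any number of time scales, again without a lower limit.

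## II. System Model and the Problem

Let $b(\tau)=1$ when the operator works at time $\tau$, and $b(\tau)=0$ otherwise. Fix $d\ge2$ rates $0<\alpha_1<\dots<\alpha_d$ and weights $p_k>0$ with sum one. The utilization ratio is

$$x(\tau)=\sum_{k=1}^d p_k\,y_k(\tau),\qquad \frac{dy_k}{d\tau}=\alpha_k\,(b-y_k). \tag{1}$$

The model of [1] corresponds to $d=1$, and our main case is $d=2$. We write $\kappa=\alpha_d/\alpha_1$ and $\kappa^*=3+2\sqrt2$.

For $i=1,\dots,N$, the operator rests for $r_i\ge0$ and then processes task $i$ without interruption for $t_i\ge0$. The schedule repeats with period $L=\sum_i(r_i+t_i)$. Each $y_k$ is the periodic solution of (1), and task indices are taken modulo $N$. We disregard the trivial schedule with no work. The value $y_{k,i}>0$ of $y_k$ at the end of task $i$ satisfies

$$y_{k,i}=1-e^{-\alpha_kt_i}+y_{k,i-1}\,e^{-\alpha_k(r_i+t_i)}. \tag{2}$$

All components rise during work and fall during rest, so the extremes of $x$ occur at the switching times.

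Let $0\le x_{min}<x_{max}<1$. The utility $u$ is continuous, concave and strictly increasing on $[0,\infty)$, with $u(0)=0$. The problem is

$$\max_{\{t_i,r_i\}}\ \sum_{i=1}^N u(t_i)\qquad\text{s.t.}\quad L\le T,\quad x_{min}\le x(\tau)\le x_{max}\ \ \forall\tau. \tag{3}$$

We denote its value by $V$, and its value under the added restriction $t_1=\dots=t_N$ by $V_{eq}$. A schedule is *admissible* if $x\le x_{max}$ at all times.

The *regular schedule* $(t,q)$ has $t_i=t$ and $r_i=q-t$ for all $i$. Its components peak at

$$Y_k(t,q)=\frac{1-e^{-\alpha_kt}}{1-e^{-\alpha_kq}}.$$

Define $t_\infty$ by $\sum_kp_k(1-e^{-\alpha_kt_\infty})=x_{max}$. By (2), every task in an admissible schedule is shorter than $t_\infty$. For $0<t<t_\infty$, the equation

$$\sum_kp_kY_k(t,\ell(t))=x_{max} \tag{4}$$

has a unique solution $\ell(t)>t$. The regular schedule $(t,q)$ is admissible exactly when $q\ge\ell(t)$, so we call $\ell(t)$ the *cost* of $t$. The cost is smooth and increases from $\ell(0):=0$ to infinity. We denote its inverse by $h$.

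Finally, put $Y_k^*(t)=Y_k(t,\ell(t))$ and $z_k^*(t)=\alpha_k^{-1}\log Y_k^*(t)$. As $t\to0$, the ratios $Y_k^*/Y_1^*$ tend to one, so these functions extend continuously with $Y_k^*(0)=x_{max}$.

## III. Structure of the Optimal Solution

We begin with the dependence of the regular schedule on $t$. With $\ell=\ell(t)$, define

$$A_k=\frac{\alpha_k}{e^{\alpha_kt}-1},\qquad B_k=\frac{\alpha_k}{e^{\alpha_k\ell}-1},\qquad R_k=\frac{A_k}{B_k},\qquad f_k=\ell'(\alpha_k+2B_k)-A_k.$$

Let $\pi(t)$ be the probability vector proportional to $p_kY_k^*B_k$. Expectations and covariances are taken over $k$ with respect to $\pi(t)$. The first lemma shows that, for longer tasks, the fast component peaks higher while $\pi$ shifts toward the slow component.

**Lemma 1.** *For $0<t<t_\infty$,*

$$\ell'=E[R],\qquad (\log Y_k^*)'=B_k(R_k-\ell'),\qquad (\log\pi_k)'=E[f]-f_k. \tag{5}$$

*The sequences $R_k$ and $f_k$ strictly increase in $k$, and $B_k$ strictly decreases. If $d=2$, then $Y_1^*$ strictly decreases in $t$, while $Y_2^*$ and $\pi_1$ strictly increase.*

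**Proof:** At $(t,\ell)$ we have $\partial_t\log Y_k=A_k$ and $\partial_q\log Y_k=-B_k$. This gives the second identity, and differentiating (4) gives the first. Since $(\log B_k)'=-\ell'(\alpha_k+B_k)$, we get $(\log(Y_k^*B_k))'=-f_k$. Normalizing gives the third identity.

As functions of $\alpha$, both $A$ and $B$ strictly decrease, and $\alpha+2B=\alpha\coth(\alpha\ell/2)$ strictly increases. Hence $f$ strictly increases. So does $R$, because

$$\partial_\alpha\log R=\frac{\ell}{1-e^{-\alpha\ell}}-\frac{t}{1-e^{-\alpha t}}>0.$$

For $d=2$, it follows that $R_1<\ell'<R_2$ and $f_1<E[f]$, which proves the last statement. ∎

Next, we describe an arbitrary schedule in terms of regular ones. Put

$$z_{k,i}=\alpha_k^{-1}\log y_{k,i},\qquad q_{k,i}=r_i+t_i+z_{k,i}-z_{k,i-1}. \tag{6}$$

By (2), $e^{-\alpha_kq_{k,i}}=1-(1-e^{-\alpha_kt_i})/y_{k,i}$. Thus $q_{k,i}=0$ if $t_i=0$, and otherwise $q_{k,i}>0$ and $y_{k,i}=Y_k(t_i,q_{k,i})$. In words, $q_{k,i}$ is the cycle length of the regular schedule that would give component $k$ the same peak. By periodicity,

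$$\sum_iq_{k,i}=L\qquad\text{for every }k. \tag{7}$$

The following lemma shows that, if the tasks are equal, nothing is gained from unequal rests.

**Lemma 2.** *Let $0<t<t_\infty$ and $q_1,\dots,q_d>0$. If $\sum_kp_kY_k(t,q_k)\le x_{max}$, then $\sum_k\pi_k(t)q_k\ge\ell(t)$. Consequently, $V_{eq}\le Nu(h(T/N))$, with equality if $x_{min}=0$.*

**Proof:** The function $Y_k$ is convex in $q$, so $Y_k(t,q_k)\ge Y_k^*-Y_k^*B_k(q_k-\ell)$. Multiplying by $p_k$ and summing proves the first claim. If all $t_i=t$, apply this claim to $(q_{k,i})_k$ and sum over $i$. Then (7) gives $L\ge N\ell(t)$, so $t\le h(T/N)$. When $x_{min}=0$, the regular schedule $(h(T/N),T/N)$ attains the bound. ∎

For unequal tasks this argument fails, since the weights $\pi(t_i)$ change with $i$. We repair it by letting the weights depend on the state instead of the task. The result is that mixing different tasks never saves time.

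**Lemma 3.** *If $d=2$, every admissible schedule satisfies $L\ge\sum_i\ell(t_i)$.*

**Proof:** Put $D_i=z_{2,i}-z_{1,i}$ and $D^*(t)=z_2^*(t)-z_1^*(t)$. By Lemma 1, $D^*$ and $\pi_1$ are continuous and strictly increasing. Hence there is a continuous nondecreasing function $g:\mathbb R\to[0,1]$ with $g(D^*(t))=\pi_1(t)$ for $0<t<t_\infty$. We claim that

$$g(D_i)\,q_{1,i}+(1-g(D_i))\,q_{2,i}\ \ge\ \ell(t_i). \tag{8}$$

Both sides vanish if $t_i=0$, so let $t=t_i>0$. Choose $c\ge0$ such that the numbers $\tilde y_k=e^{\alpha_kc}y_{k,i}$ satisfy $p_1\tilde y_1+p_2\tilde y_2=x_{max}$. This scaling leaves $\alpha_2^{-1}\log\tilde y_2-\alpha_1^{-1}\log\tilde y_1$ equal to $D_i$. On $(0,\infty)$, the function $Y_k(t,\cdot)$ decreases from infinity, so there is $\tilde q_k\in(0,q_{k,i}]$ with $Y_k(t,\tilde q_k)=\tilde y_k$.

The points $\tilde y$ and $Y^*(t)$ lie on the same line of negative slope. If $D_i\ge D^*(t)$, then $\tilde y_1\le Y_1^*$ and $\tilde y_2\ge Y_2^*$. In this case $\tilde q_1\ge\ell(t)\ge\tilde q_2$ and $g(D_i)\ge\pi_1(t)$. If $D_i\le D^*(t)$, all these inequalities are reversed. In both cases $(g(D_i)-\pi_1)(\tilde q_1-\tilde q_2)\ge0$. Therefore,

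$$g(D_i)\tilde q_1+(1-g(D_i))\tilde q_2\ \ge\ \pi_1\tilde q_1+\pi_2\tilde q_2\ \ge\ \ell(t),$$

where the last step is Lemma 2. Since $q_{k,i}\ge\tilde q_k$, this proves (8).

Let $G$ be an antiderivative of $g$, so that $G$ is convex. By (6), $q_{2,i}-q_{1,i}=D_i-D_{i-1}$. Thus (8) gives

$$q_{2,i}\ \ge\ \ell(t_i)+g(D_i)(D_i-D_{i-1})\ \ge\ \ell(t_i)+G(D_i)-G(D_{i-1}). \tag{9}$$

Summing over a period and using (7) completes the proof. ∎

Sorting the tasks attains this bound, up to a constant that does not depend on their number.

**Lemma 4.** *Let $d=2$ and $0\le t_1\le\dots\le t_N<t_\infty$. There is an admissible schedule with these processing times and $L\le\sum_i\ell(t_i)+C$, where*

$$C=\frac1{\alpha_1}\log\frac{x_{max}}{1-e^{-\alpha_1t_\infty}}+\frac1{\alpha_2}\log\frac{1-e^{-\alpha_2t_\infty}}{x_{max}}.$$

**Proof:** Take

$$r_i=\ell(t_i)-t_i+\Delta_i,\qquad \Delta_i=\max_k\big(z_k^*(t_{i-1})-z_k^*(t_i)\big). \tag{10}$$

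By (4), $\Delta_i\ge0$. Suppose that $y_{k,i-1}\le Y_k^*(t_{i-1})$ for all $k$. The extra rest $\Delta_i$ brings each $y_k$ to at most $Y_k^*(t_i)$, and the regular cycle that follows gives $y_{k,i}\le Y_k^*(t_i)$. Start from $Y^*(t_N)$ and repeat the schedule. The trajectory converges to the periodic solution, which inherits these bounds. Hence the schedule is admissible.

By Lemma 1, the maximum in (10) is attained at $k=1$ for $i\ge2$, and at $k=2$ for $i=1$. The sum telescopes to $\sum_i\Delta_i=D^*(t_N)-D^*(t_1)$. This is at most $\lim_{t\to t_\infty}D^*(t)-D^*(0)=C$. ∎

The construction (10) is admissible for every $d$ and every order of the tasks. It adds rest only where the processing time changes.

Lemmas 3 and 4 also hold, up to other additive constants, for a single run from a given state with $y_1(0),y_2(0)>0$ and $x(0)\le x_{max}$, as in [1]. Summing (9) then leaves a boundary term of at most $\max_k\alpha_k^{-1}\log(1/y_k(0))$, because $0\le g\le1$. In (10), only $\Delta_1$ has to be changed, and it stays bounded.

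It remains to decide when the cost is convex. This is where the threshold appears.

**Lemma 5.** *Let $d\ge2$. If $\kappa\le\kappa^*$, then $\ell''>0$ on $(0,t_\infty)$ for all weights and all $x_{max}$. If $\kappa>\kappa^*$, there are weights and a limit $x_{max}$ for which $\ell''(t)<0$ at some $t$.*

**Proof:** Differentiate $\ell'=E[R]$, using (5) and $(\log R_k)'=\ell'(\alpha_k+B_k)-(\alpha_k+A_k)$. This gives $\ell''=-E[R(\alpha+\ell'B)]+\ell'E[f]$. Since $A=BR$,

$$\ell''=E[R]^2E[\alpha]-E[\alpha R]-2E[R]\operatorname{Cov}(B,R). \tag{11}$$

Let $\kappa\le\kappa^*$, which is equivalent to $(\alpha_1+\alpha_d)^2\le8\alpha_1\alpha_d$. For any distribution on the rates with mean $m$, averaging $(\alpha-\alpha_1)(\alpha_d-\alpha)\ge0$ gives Kantorovich's bound on the second moment $m_2$:

$$m_2\ \le\ (\alpha_1+\alpha_d)m-\alpha_1\alpha_d\ \le\ \frac{(\alpha_1+\alpha_d)^2}{4\alpha_1\alpha_d}\,m^2\ \le\ 2m^2. \tag{12}$$

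By Lemma 1, $\operatorname{Cov}(B,R)<0$. It therefore suffices to show that $E[\alpha R]\le E[R]^2E[\alpha]$.

Keep $t$ and $\pi$ fixed. For $v\in[t,\ell]$, let $B(v)$ and $R(v)$ be given by the formulas for $B$ and $R$ with $v$ in place of $\ell$, and put

$$F(v)=\frac{E[\alpha R(v)]}{E[R(v)]^2}.$$

Let $\tilde E$ denote expectation under the distribution proportional to $\pi_kR_k(v)$. Since $\partial_vR=(\alpha+B(v))R$,

$$\frac{F'(v)}{F(v)}=\frac{\tilde E[\alpha^2]+\tilde E[\alpha B(v)]}{\tilde E[\alpha]}-2\tilde E[\alpha]-2\tilde E[B(v)].$$

Now $\tilde E[\alpha^2]\le2\tilde E[\alpha]^2$ by (12). Also $\tilde E[\alpha B(v)]\le\tilde E[\alpha]\tilde E[B(v)]$, because $B(v)$ decreases in $\alpha$. Hence $F'<0$ and $F(\ell)<F(t)=E[\alpha]$, as required.

Now let $\kappa>\kappa^*$. Consider the distribution with mass $\alpha_d/(\alpha_1+\alpha_d)$ at $\alpha_1$ and the remaining mass at $\alpha_d$. Its mean is $2\alpha_1\alpha_d/(\alpha_1+\alpha_d)$ and its second moment is $\alpha_1\alpha_d$, so it satisfies $E[\alpha^2]>2E[\alpha]^2$. Fix a nearby distribution $\pi$ that has full support and the same property.

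Given $t,r>0$, evaluate $Y_k$ and $B_k$ at cycle length $t+r$. Choose $p_k$ proportional to $\pi_k/(Y_kB_k)$, and set $x_{max}=\sum_kp_kY_k<1$. Then $\ell(t)=t+r$ and $\pi(t)=\pi$. As $t\to\infty$, we have $B_k\to0$ and $R_k\to e^{\alpha_kr}$, so (11) tends to

$$E[e^{\alpha r}]^2E[\alpha]-E[\alpha e^{\alpha r}]=\big(2E[\alpha]^2-E[\alpha^2]\big)r+O(r^2).$$

This is negative for small $r$. Fixing such an $r$ and taking $t$ large proves the claim. ∎

## IV. The Optimal Solution

The first theorem answers our question for two time scales, with both utilization limits in force.

**Theorem 1.**

*(a) Let $d=2$ and $\kappa\le3+2\sqrt2$. Then every optimal solution of (3) gives all tasks the same time. One optimal solution is the regular schedule $(t,\ell(t))$, where $t$ is the largest number in $(0,h(T/N)]$ with*

$$\sum_kp_kY_k^*(t)\,e^{-\alpha_k(\ell(t)-t)}\ \ge\ x_{min}. \tag{13}$$

*(b) Let $d\ge2$, $\kappa>3+2\sqrt2$ and $u'(0)<\infty$. There are rates with ratio $\kappa$, weights, limits $0<x_{min}<x_{max}<1$, and constants $\theta,\eta>0$, such that $V\ge(1+\eta)V_{eq}$ for $T=N\theta$ and all large $N$.*

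**Proof:** (a) Take a feasible schedule, and let $\bar t$ and $\bar r$ be its mean processing and resting times. Both are positive. By Lemmas 3 and 5,

$$\bar t+\bar r\ \ge\ \frac1N\sum_i\ell(t_i)\ \ge\ \ell(\bar t). \tag{14}$$

Hence the averaged schedule $(\bar t,\bar t+\bar r)$ is admissible.

The averaged schedule also respects the lower limit. This is clear if $x_{min}=0$. Otherwise, exchange work and rest. The input $1-b$ produces the utilization ratio $1-x$, which is at most $1-x_{min}<1$. Applying (14) with this upper limit shows that $1-x\le1-x_{min}$ still holds after averaging. Thus averaging preserves feasibility, and by concavity it does not lower the reward.

If the $t_i$ are not all equal, the second inequality in (14) is strict. We can then lengthen every task of the averaged schedule slightly, at the expense of its rest. This keeps $x\le x_{max}$, does not lower $x$, and strictly raises the reward. So the original schedule is not optimal.

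The minimum of $x$ under the regular schedule $(t,q)$ is $\sum_kp_kY_k(t,q)e^{-\alpha_k(q-t)}$, which decreases in $q$. Hence $t$ is the processing time of a feasible regular schedule exactly when $\ell(t)\le T/N$ and (13) holds. The left side of (13) is continuous and tends to $x_{max}$ as $t\to0$. Therefore a largest such $t$ exists, and it is optimal.

(b) By Lemma 5, we can choose the weights and $x_{max}$ so that $h$ is strictly convex near some $\theta>0$. There are then $0<\theta_-<\theta_+$ with

$$\theta_-+\theta_+<2\theta,\qquad h(\theta_-)+h(\theta_+)>2h(\theta).$$

Dividing all rates by $\epsilon$ multiplies all times by $\epsilon$, and $u(\epsilon t)/\epsilon\to u'(0)t$ as $\epsilon\to0$. After such a rescaling, we may assume that $u(h(\theta_-))+u(h(\theta_+))>2u(h(\theta))$.

Give $\lceil N/2\rceil$ consecutive tasks the time $h(\theta_-)$, give the others the time $h(\theta_+)$, and use the rests (10). The period is $N(\theta_-+\theta_+)/2+O(1)$, which is less than $N\theta$ for large $N$. The processing times are bounded below and the rests are bounded above, uniformly in $N$. Hence $x$ stays above a positive constant, and we choose $x_{min}$ below it. The reward exceeds $Nu(h(\theta))$ by a fixed multiple of $N$, and Lemma 2 finishes the proof. ∎

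Above the threshold, two rhythms are enough. Let $U=u\circ h$ be the reward of a task as a function of its cost, and let $\hat U$ be the least concave majorant of $U$ on $[0,\infty)$.

**Theorem 2.** *Let $d=2$ and $x_{min}=0$, and put $\theta=T/N$. For every $\kappa$,*

$$N\hat U(\theta)-u(t_\infty)\Big(1+\frac C\theta\Big)\ \le\ V\ \le\ N\hat U(\theta).$$

*The lower bound is achieved by a schedule with at most two processing times, each used in one consecutive block.*

**Proof:** The function $\hat U$ is concave and nonnegative on a half-line, so it is nondecreasing. By Jensen's inequality and Lemma 3,

$$\sum_iu(t_i)=\sum_iU(\ell(t_i))\le N\hat U(\theta).$$

If $\hat U(\theta)=U(\theta)$, a regular schedule attains this bound. Otherwise, there are $0\le\theta_-<\theta<\theta_+$ and $\lambda\in(0,1)$ with

$$\theta=(1-\lambda)\theta_-+\lambda\theta_+,\qquad \hat U(\theta)=(1-\lambda)U(\theta_-)+\lambda U(\theta_+).$$

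The supremum over chords is attained here because $U$ is continuous, increasing and bounded. Indeed, if $\theta_+\to\infty$, then $\lambda\to0$, and the limiting value of the chord is at most $U(\theta)$. The optimal chord lies on a supporting line of $\hat U$, which is nonnegative at zero. Its slope is therefore at most $\hat U(\theta)/\theta\le u(t_\infty)/\theta$.

Give the time $h(\theta_+)$ to

$$n=\max\Big\{0,\Big\lfloor\lambda N-\frac{C}{\theta_+-\theta_-}\Big\rfloor\Big\}$$

tasks, and the time $h(\theta_-)$ to the others. If $n>0$, Lemma 4 gives $L\le N\theta_-+n(\theta_+-\theta_-)+C\le T$. If $n=0$, no extra rest is needed and $L\le T$ again. The reward falls short of $N\hat U(\theta)$ by

$$(\lambda N-n)\big(U(\theta_+)-U(\theta_-)\big)\ \le\ \Big(1+\frac{C}{\theta_+-\theta_-}\Big)\big(U(\theta_+)-U(\theta_-)\big).$$

The bound on the slope shows that this is at most $u(t_\infty)(1+C/\theta)$. ∎

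Next, we determine how much can be lost by insisting on equal times.

**Theorem 3.** *If $x_{min}=0$, then $V\le2V_{eq}$ for every $d$. The constant $2$ cannot be lowered, even for $d=2$ and $u(t)=t$.*

**Proof:** Take a feasible schedule and put $s=\bar t/2$. Task $i$ contains $\lfloor t_i/s\rfloor>t_i/s-1$ non-overlapping intervals of length $s$, so there are more than $N$ such intervals in a period. Keep $N$ of them as tasks and replace all other work by rest. This can only lower $x$, so it gives a feasible schedule with equal times. Hence

$$\sum_iu(t_i)\le Nu(2s)\le2Nu(s)\le2V_{eq}.$$

For sharpness, let $n$ be large, and take $p_1=p_2=1/2$, $\alpha_2=1$ and $x_{max}=(1+e^{-n})/2$. As $\alpha_1\to0$, twice the peak of the regular schedule $(t,q)$ tends to

$$\Phi(t,q)=\frac tq+\frac{1-e^{-t}}{1-e^{-q}}.$$

We evaluate $\Phi$ at three points.

- At $(n-\sqrt n,\ 2ne^{n-\sqrt n})$, the first term is below $e^{-t}/2$ and the second is at most $1-e^{-t}/2$. Thus $\Phi<1$.
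- At $(n^2,\ n^2e^n)$, the first term is $e^{-n}$ and the second is below one. Thus $\Phi<1+e^{-n}$.
- At $(n+\sqrt n,\ ne^n)$, we have $\Phi>1+e^{-n}(1+n^{-1/2}-e^{-\sqrt n})>1+e^{-n}$.

For small enough $\alpha_1$, the first two schedules are therefore admissible and the third is not.

Let $\theta=ne^n$, so that $h(\theta)<n+\sqrt n$. The number $\theta$ is a convex combination of the first two cycle lengths, with weight $(1-o(1))/n$ on the second. For $u(t)=t$, this gives $\hat U(\theta)\ge(2-o(1))n$. Set $T=N\theta$ and let $N\to\infty$. By Theorem 2 and Lemma 2, $V/V_{eq}\to\hat U(\theta)/h(\theta)$, and this limit tends to $2$ as $n\to\infty$. ∎

The proof of Lemma 3 uses the fact that, for $d=2$, the states with $x=x_{max}$ form a line segment. We have not proved that lemma for $d\ge3$, so Theorem 1(a) remains open there. We can, however, prove a local version with the same constant. The proof uses the standard secular equation for a diagonal matrix restricted to a hyperplane [9].

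**Theorem 4.** *Let $d\ge2$, $\kappa\le3+2\sqrt2$ and $x_{min}=0$. The regular schedule $(h(T/N),T/N)$ is a strict local maximizer of (3).*

**Proof:** Put $t=h(T/N)$, and evaluate $\ell,\ell',B,R,f$ and $E$ at $t$. Consider a feasible schedule at a small Euclidean distance $\varepsilon>0$ from the regular one. Implied constants may depend on everything except this schedule. Define

$$\delta_i=t_i-t,\qquad \xi_{k,i}=q_{k,i}-\ell(t_i),\qquad \sigma_i=\sum_k\pi_k(t_i)\xi_{k,i},\qquad \sigma=\sum_i\sigma_i.$$

All of these are $O(\varepsilon)$, and $\sigma_i\ge0$ by Lemma 2. Write $\xi_i$ for the vector $(\xi_{k,i})_k$. By (5),

$$E[\xi_i]=\sigma_i+\delta_i\operatorname{Cov}(f,\xi_i)+O(\varepsilon^3). \tag{15}$$

Summing and using (7), we obtain

$$L-\sum_i\ell(t_i)=\sigma+\sum_i\delta_i\operatorname{Cov}(f,\xi_i)+O(\varepsilon^3). \tag{16}$$

To bound the covariance term, let $\beta_k=B_k/\alpha_k$, which strictly decreases in $k$. Expanding $y_{k,i}=Y_k(t_i,\ell(t_i)+\xi_{k,i})$ and rewriting (6) gives

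$$z_{k,i}=z_k^*(t)+\beta_k\big((R_k-\ell')\delta_i-\xi_{k,i}\big)+O(\varepsilon^2), \tag{17}$$

$$z_{k,i}-z_{k,i-1}=\xi_{k,i}+\ell(t_i)-t_i-r_i. \tag{18}$$

The equation $E[1/(\gamma-\beta)]=0$ has one root $\gamma>0$ between each pair of consecutive $\beta_k$. For each root, put $\psi_k=1/(\gamma-\beta_k)$. Then $E[\psi]=0$ and $\beta\psi=\gamma\psi-1$. For distinct roots $\gamma$ and $\tilde\gamma$,

$$E[\psi\tilde\psi]=\frac{E[\psi]-E[\tilde\psi]}{\tilde\gamma-\gamma}=0.$$

Thus the $d-1$ vectors $\psi$ form an orthogonal basis of the vectors with mean zero. Each $\psi$ changes sign once, from negative to positive. Since $R$ and $f$ strictly increase, $E[\psi R]>0$ and $E[\psi f]>0$.

Fix one $\psi$, and put $v_i=E[\psi\xi_i]$ and $w_i=E[\psi R]\,\delta_i-v_i$. Multiply (17) by $\psi_k$ and take expectations. Using $E[R]=\ell'$ and (15), we find

$$E[\psi z_i]=E[\psi z^*(t)]+\gamma w_i+O(\sigma+\varepsilon^2).$$

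Then (18) gives $v_i=\gamma(w_i-w_{i-1})+O(\sigma+\varepsilon^2)$. Since $\sum_iw_i(w_i-w_{i-1})\ge0$ over a period,

$$E[\psi R]\sum_i\delta_iv_i=\sum_iv_i^2+\sum_iw_iv_i\ \ge\ \sum_iv_i^2-O(\varepsilon\sigma+\varepsilon^3).$$

Multiply this by the positive number $E[\psi f]/(E[\psi R]\,E[\psi^2])$ and sum over the basis. For some $c>0$, we obtain

$$\sum_i\delta_i\operatorname{Cov}(f,\xi_i)\ \ge\ c\sum_i\operatorname{Var}(\xi_i)-O(\varepsilon\sigma+\varepsilon^3).$$

We insert this in (16) and use $\ell''(t)>0$ from Lemma 5. For some $c'>0$,

$$L-N\ell-\ell'\sum_i\delta_i\ \ge\ c'\Big(\sigma+\sum_i\delta_i^2+\sum_i\operatorname{Var}(\xi_i)\Big)-O(\varepsilon\sigma+\varepsilon^3). \tag{19}$$

By (17) and (18), the changes in the rests are $O(|\delta|+|\xi|+\varepsilon^2)$. Together with (15), this shows that

$$\varepsilon^2=O\Big(\sigma^2+\sum_i\delta_i^2+\sum_i\operatorname{Var}(\xi_i)\Big).$$

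Hence the right side of (19) is positive for small $\varepsilon$. Since $L\le T=N\ell$, it follows that $\sum_i\delta_i<0$. Therefore $\sum_iu(t_i)\le Nu(\bar t)<Nu(t)$. ∎

## V. Numerical Results

We give one example on each side of the threshold. Both use $p_1=0.2$, $p_2=0.8$, $\alpha_2=1$ and $x_{max}=0.85$. The values are obtained from (4) and are rounded.

In the first example, $\alpha_1=0.2$, so $\kappa=5$. We find $\ell(1)=1.310$, $\ell(1.5)=2.162$ and $\ell(2)=3.386$. For $x_{min}=0.4$ and $T/N=2.162$, Theorem 1 shows that it is optimal to work for $1.5$ and rest for $0.662$ in every cycle. The utilization ratio then moves between $0.49$ and $0.85$. An even mix of tasks of lengths $1$ and $2$ does the same amount of work, but by Lemma 3 it needs at least $2.348$ per task.

In the second example, $\alpha_1=0.001$, $x_{min}=0$, $u(t)=t$, $N=600$ and $T=12634$. Now $\ell(3)=6.758$, $\ell(6)=23.284$ and $\ell(21)=86.783$, so the cost is not convex. The best equal processing time is $5.549$, which earns about $3329$. A block of $500$ tasks of length $3$, followed by $100$ tasks of length $21$, earns $3600$. It fits within $T$, including the extra rest of $576.1$ prescribed by (10). Although the tasks are identical, giving some of them seven times as long as the others raises the reward by about $8\%$.
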